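# A LOWER BOUND FOR REDUCING CONCAVE PROGRAMS TO ARBITRARY LINEARLY CONSTRAINED SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffrion reduced the maximization of a strictly concave function under $m$ linear inequalities to subproblems in which some constraints become equations and the rest are dropped. We ask what can be gained if a subproblem may maximize the same function under *any* linear equations and *any* $(1-\varepsilon)m$ linear inequalities, with $\varepsilon>0$ fixed. The function is a black box, and each subproblem reveals its exact solution and the local behavior of the function there. For every $\theta<(3+\sqrt5)/2=2.618\ldots$ and all large $m$, every deterministic procedure needs more than $m^\theta$ subproblems to reach the exact optimum for some smooth, strongly concave function. For $0<\mu\le 1/2$, a bound with any exponent below $1+2\mu$ holds even when at most $m^\mu$ constraints are binding. No restriction is placed on conditioning.

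## 1. Introduction

We study the program

$$(\mathrm P)\qquad \text{Maximize } f(x)\quad\text{subject to}\quad x_i\ge 0,\qquad i=1,\dots,m,$$

where $f$ is infinitely differentiable and strongly concave on $E^m$. Let $x^*$ be its solution.

Geoffrion [4], extending a method of Theil and van de Panne [9], finds $x^*$ through subproblems in which the constraints in a trial set hold as equations and the others are ignored. He observed rapid growth in the number of subproblems and suggested bolder rules for choosing the trial sets. One could go much further. The equations could be aggregates of constraints, or could describe a subspace spanned by earlier solutions. Most of the inequalities could be retained. The procedure could also use all the numerical output of a subproblem, where Geoffrion uses only signs.

To cover all of these changes, fix $0<\varepsilon<1$ and admit every subproblem

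$$(\mathrm P_Q)\qquad \text{Maximize } f(x)\quad\text{subject to}\quad x\in Q,$$

where $Q$ is a nonempty polyhedron defined by arbitrary linear equations and at most $(1-\varepsilon)m$ arbitrary linear inequalities. The reply to $(\mathrm P_Q)$ is its solution $x^Q$ together with the germ of $f$ at $x^Q$. It therefore includes the optimal value, the multipliers and all derivatives. A *procedure* is any deterministic rule that chooses each $Q$ from the previous replies. It has no other access to $f$, and its computations are free.

**THEOREM 1.** *Fix $\varepsilon\in(0,1)$.*

(a) *Let $\theta<(3+\sqrt5)/2$. For all sufficiently large $m$ and every procedure, there is an infinitely differentiable, strongly concave $f$ for which none of the first $\lfloor m^\theta\rfloor$ subproblems has solution $x^*$.*

(b) *Let $0<\mu\le1/2$ and $\theta<1+2\mu$. Then $f$ can also be chosen so that at most $m^\mu$ constraints are binding at $x^*$, all with positive multipliers.*

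A procedure that can name $x^*$, or the binding constraints, obtains $x^*$ from one more subproblem. The bounds therefore apply to those tasks as well.

The closest earlier results concern unique sink orientations of cubes, which abstract the signs produced by Geoffrion's subproblems [3], [8]. A superpolynomial lower bound is now known for that abstraction [1]. It does not apply to numerical replies or to general polyhedra, and we know of no earlier superlinear bound for the present model.

Section 2 introduces a game with cones, and §3 gives a strategy for it. Section 4 turns the strategy into a concave program. The exponents are chosen in §5, and §6 discusses the assumptions and earlier work.

## 2. A game with cones

For a closed convex cone $L\subseteq E^m$, put
$$L^*=\{d:\langle p,d\rangle\ge0\text{ for all }p\in L\},\qquad L^\circ=-L^*,\qquad \operatorname{lin}L=L\cap(-L),$$
$$\operatorname{rank}L=\dim L-\dim\operatorname{lin}L=m-\dim\operatorname{lin}L-\dim\operatorname{lin}L^* .$$
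A cone defined by equations and $\kappa$ inequalities has rank at most $\kappa$. We fix $\kappa=\lfloor(1-\varepsilon)m\rfloor+1$.

At each turn a *questioner* names a polyhedral cone $L$. A *respondent* gives either a *primal answer* $p\in L$ or a *dual answer* $d\in L^*$. In §4, a primal answer will become a point of $Q$ that is infeasible for (P) and better than $x^*$. A dual answer will show that every point of $Q$ is worse than $x^*$.

Fix an integer $h\ge1$, numbers $1=\alpha_0>\alpha_1>\dots>\alpha_h>0$, and numbers $\beta_0,\dots,\beta_{h-1}$ such that
$$\alpha_j-\alpha_{j+1}<\beta_j<\alpha_j\qquad(0\le j<h),\tag{1}$$
$$\beta_i+\dots+\beta_{j-1}+\alpha_{i+1}-2\alpha_i<-\alpha_j\qquad(0\le i<j\le h).\tag{2}$$
Define
$$w=\Big\lfloor\frac{m-\kappa}{2h+7}\Big\rfloor,\qquad r_j=\lfloor m^{\beta_j}\rfloor,\qquad T_j=w\,r_0\cdots r_{j-1},$$
$$\rho_j=m^{\alpha_{j+1}-\alpha_j},\qquad \nu_j=\lfloor3\rho_jm\rfloor,\qquad k_j=\lfloor w/\nu_j\rfloor .$$
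Thus $w$ is of order $m$, and $k_j$ is of order $1/\rho_j$.

**THEOREM 2.** *Let $m$ be sufficiently large and $N$ arbitrary. The respondent can answer $T_h$ cones, each of rank at most $\kappa$ and with at most $N$ generators, so that at the end there are vectors $y,c\ge0$ with disjoint supports satisfying*
$$\langle p,d\rangle<0,\qquad\langle d,y\rangle>0,\qquad\langle p,c\rangle>0\tag{3}$$
*for all primal answers $p$ and dual answers $d$. Moreover $c$ has at most $3m^{1-\alpha_h}\log^2m$ nonzero entries.*

The strategy is organized in nested *blocks*, with the help of a *referee*. At any time some coordinates are *reserved*, and there may never be more than $w$ of them. A finished block has two families $\mathcal A,\mathcal A'$ of coordinate sets, called its *targets*.

* In a block of level $0$, the respondent declares between $1$ and $w$ *marks*. A mark is a set of at least $w$ unreserved coordinates. Both target families consist of the marks.
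* A block of level $j+1$ consists of $r_j$ successive blocks of level $j$, its *children*. When a child ends, the referee names disjoint *pools* $V,V'$, each of size at most $\nu_j$, and *keys* $K\subseteq V$, $K'\subseteq V'$. The key $K$ must meet every member of the child's family $\mathcal A$, and $K'$ every member of its family $\mathcal A'$. The keys must consist of unreserved coordinates, which then stay reserved until the parent ends.
* After the last child, the respondent declares at most $T_{j+1}$ sets of $k_j$ children each. The referee *selects* a set $I$ of children meeting all of them.
* The parent's family $\mathcal A$ consists of the sets $A\cap V$, for each child with pool $V$ and each $A$ in that child's family $\mathcal A$, together with all one-element subsets of the keys $K$ of selected children. The family $\mathcal A'$ is formed likewise from the primed objects.

The respondent decides when a block ends. If the referee has no legal move, the play is void and nothing is required of the respondent.

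A vector $z\in[0,1]^m$ is an *$\eta$-transversal* of a family if every set in the family contains an index $i$ with $z_i\ge\eta$. Write $\circ$ for the coordinatewise product. The answers are *certified with tolerance $\eta$* if $\langle p,d\rangle<0$ for all pairs and there are strictly positive *weights* $\hat y,\hat c$ such that
$$\langle d,\hat y\circ z\rangle>0,\qquad\langle p,\hat c\circ z'\rangle>0\tag{4}$$
for all answers and all $\eta$-transversals $z$ of $\mathcal A$ and $z'$ of $\mathcal A'$.

*Remark 1.* The respondent's difficulty is that old answers restrict new ones. A key will let the respondent disregard all the answers of one child at the cost of a few dimensions. If a cone obstructs the key, the larger pool is used. If it obstructs $k_j$ keys at once, the answer will be positive on each of them. Only a sparse selection of keys is then needed afterward, and the others can be used again.

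*Remark 2.* For a positive diagonal matrix $\Delta$, the substitution $L\mapsto\Delta L$, $p\mapsto\Delta p$, $d\mapsto\Delta^{-1}d$ preserves the rules and certification. So does multiplying an answer by a positive number.

## 3. Proof of Theorem 2

Measure the distance between closed convex cones by the Hausdorff distance between their intersections with the unit ball. The space of cones is then compact. We use the following result [10].

**THEOREM (Walkup–Wets).** *The map $L\mapsto L^*$ is an isometry for this distance.*

Let $\mathcal L_N$ be the closure of the set of cones with at most $N$ generators. Its members are polyhedral with a bounded number of generators, because a bound on the number of vertices of $L\cap[-1,1]^m$ passes to limits. An upper bound on the rank also passes to limits. Two consequences will be needed.

(A) *Uniform margins.* Consider a game of bounded length whose moves are cones in $\mathcal L_N$ subject to a rank bound, answers of norm at most $1$, and choices from finite sets. Suppose the rank bounds and the legal finite choices depend only on earlier finite choices. Suppose also that, for fixed finite choices, the payoff is a continuous function of the answers. If the respondent can force a positive payoff, then it can force a payoff of at least some positive constant.

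Indeed, by backward induction the value of a position is continuous in the earlier answers, and all the maxima and minima are attained.

(B) *Approximation.* For each $\delta>0$ there is $\delta'>0$ with the following property. Let $L\in\mathcal L_N$, and let $E,E'$ be subspaces whose unit vectors lie within $\delta'$ of $L$ and $L^*$, respectively. Then some member of $\mathcal L_N$ within $\delta$ of $L$ has rank at most $m-\dim E-\dim E'$.

This follows by taking a convergent sequence of counterexamples with $\delta'\to0$.

Theorem 2 rests on two lemmas.

**LEMMA 1.** *Let $0\le j\le h$, let $0<\eta\le1$, let $N$ be arbitrary, and let $F$ be the reserved set at the start of a block of level $j$. During this block the respondent can answer $T_j$ cones, each with at most $N$ generators and of rank at most $\kappa+2w(h-j)+|F|$, so that the answers are certified with tolerance $\eta$, whatever legal moves the referee makes.*

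**LEMMA 2.** *Let $m$ be sufficiently large. Fix any deterministic strategies of the questioner and respondent for a block of level $h$, starting with no reserved coordinates. The referee can move legally throughout and then name disjoint sets $K,K'$, each of size at most $3m^{1-\alpha_h}\log^2m$, that meet all members of $\mathcal A,\mathcal A'$, respectively.*

Given the lemmas, $y=\hat y\circ\mathbf 1_K$ and $c=\hat c\circ\mathbf 1_{K'}$ satisfy (3). Hence no strategy of the questioner wins the game of Theorem 2. That game has finite length and perfect information, so the respondent has a winning strategy.

### Proof of Lemma 1 at level 0

Every cone satisfies $\dim\operatorname{lin}L+\dim\operatorname{lin}L^*\ge6w$. Begin with all weights equal to $1$. Choose $M_w,\dots,M_1$, in that order, so that
$$M_t>4m^2\eta^{-1}M_{t+1}\cdots M_w .$$

At turn $t$, if $L$ contains a convex combination of earlier primal answers, or $L^*$ one of earlier dual answers, give that combination. Otherwise suppose $\dim\operatorname{lin}L\ge3w$, the other case being symmetric. By separation, some $p^0\in L$ is negative on every earlier dual answer.

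The vectors of $\operatorname{lin}L$ that vanish on $F$ and are orthogonal to the earlier dual answers form a space of dimension at least $w$. Write a basis as the columns of a matrix, and multiply row $i$ by $\hat c_i$. Let $A$ index the rows of a full-size minor of largest absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. The space therefore contains $p^1$ with $\hat c_ip^1_i=1$ on $A$ and $|\hat c_ip_i^1|\le m$ everywhere.

Answer $p=p^1+\delta p^0$, with $\delta>0$ so small that $\hat c_ip_i\ge1/2$ on $A$ and $|\hat c_ip_i|\le2m$ everywhere. This answer is negative on all earlier dual answers. Declare $A$ a mark, and multiply $\hat c_i$ by $M_t$ for $i\in A$. With the final weights, every $\eta$-transversal $z'$ gives
$$\langle p,\hat c\circ z'\rangle\ge\eta M_t/2-2m^2M_{t+1}\cdots M_w>0 .$$
Convex combinations inherit this inequality.

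### Proof of Lemma 1 at level $j+1$

Assume the lemma at level $j$. Write $k=k_j$ and $\nu=\nu_j$. We prove the following assertion by induction on $i\le r_j$, for all $F$, $N$ and $\eta$.

$(\mathrm H_i)$ *Suppose $i$ children remain and $F$ is reserved. The questioner presents $iT_j$ cones with at most $N$ generators. Each comes with integer labels $0\le a,b<k$ and has rank at most*
$$\kappa+2w(h-j-1)+|F|+(a+b)\nu.\tag{5}$$
*The respondent can answer them, attaching to each answer a set $J$ of these children, so that the following hold.*

1. *Each $J$ is either empty, or has size $k-a$ for a dual answer and $k-b$ for a primal answer.*
2. *We have $\langle p,d\rangle<0$ whenever the labels of the two turns satisfy $a(d)\le a(p)$ and $b(p)\le b(d)$.*
3. *For every set $I$ of these children there are weights for which (4) holds for all answers whose set $J$ is empty or meets $I$. Here the targets are formed from these $i$ children, with $I$ selected.*

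The lemma follows from $(\mathrm H_{r_j})$ by taking all labels zero and declaring the nonempty sets $J$. The assertion $(\mathrm H_0)$ is trivial. Assume $(\mathrm H_{i-1})$, and call its strategy the *inner* strategy.

The cones $L'$ constructed in Step 4 will have at most $N'$ generators, where $N'$ depends only on $m$, $N$ and the number of turns. Apply (A) to the inner game on $\mathcal L_{N'}$, giving void plays payoff $1$. We obtain $\eta_1\in(0,1]$, valid for every reserved set, with these properties:

* inner answers have norm at most $1$;
* inner weights lie in $[\eta_1,1]$;
* the inequalities in assertions 2 and 3 hold with margin $\eta_1$.

**Step 1. The first child.** Since $(a+b)\nu\le2w$, the first $T_j$ turns can be answered by Lemma 1 at level $j$, with tolerance $\eta\eta_1$. Let $\hat y,\hat c$ be the resulting weights, and let the referee name $V,V',K,K'$. The inner game will start with reserved set $F\cup K\cup K'$.

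Rescale as in Remark 2, taking $\Delta_{ll}=\hat c_l/\zeta$ on $V'$, $\Delta_{ll}=\zeta/\hat y_l$ on $V$, and $\Delta_{ll}=1$ elsewhere. Multiply the child's answers by $\zeta$. As $\zeta\to0$, they converge to
$$\bar p=\hat c\circ p\circ\mathbf 1_{V'},\qquad\bar d=\hat y\circ d\circ\mathbf 1_V .$$
We may assume that these limits have norm at most $1$. Let $\bar P,\bar D$ be their convex hulls, and let $P_s,D_s$ be the open $s$-neighborhoods of the hulls. Put
$$Y=\{y:\eta\le y_l\le1\text{ on }K,\ y_l=0\text{ elsewhere}\},$$
and define $C$ in the same way from $K'$.

By (4) and compactness, there is $\gamma>0$ such that $\langle\bar d,z\rangle\ge\gamma$ whenever $z\circ\mathbf 1_V$ is an $\eta\eta_1$-transversal of the child's family $\mathcal A$. This includes every $z\in Y$. We choose $\gamma$ so that the symmetric statement holds for $\bar p$ and $C$.

**Step 2. Small and large numbers.** Take $\tau>0$ sufficiently small in terms of $m,N',\eta_1,\gamma$. Constants in $O(\cdot)$ in this proof depend only on $m$ and $\gamma$.

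Let $n=16^{iT_j}$, and choose $t_0<\dots<t_n=\tau$ with $t_l=t_{l+1}^4$. Maintain an interval $[s,\sigma]$, initially $[t_0,t_n]$. To *test* a number, compare it with the threshold whose index is midway between those of $s$ and $\sigma$. If the number is less than that threshold, call it *small* and raise $s$ to the threshold. Otherwise call it *large* and lower $\sigma$ to the threshold.

There will be at most four tests per turn. Consequently, at all times,
$$\text{small numbers are }<s,\qquad\text{large numbers are }\ge\sigma,\qquad s\le\sigma^4,\qquad\sigma\le\tau .$$
All estimates below remain valid with the final values of $s$ and $\sigma$. Now fix $\zeta$ so that the child's answers are at distance less than $t_0$ from their limits.

**Step 3. Direct answers.** Answers will be either *direct* or *lifted*. The child's answers count as direct. Every direct answer has $J=\varnothing$ and has one of the forms
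$$p=\omega p_0-\lambda y,\qquad d=\omega d_0-\lambda c,\tag{6}$$
where $\omega>0$, $\lambda\ge0$, $p_0\in P_s$, $d_0\in D_s$, $y\in Y$ and $c\in C$. Direct primal and dual answers will always have negative inner products.

Let $\mathcal P$ be the cone generated by $-Y$ and the direct primal answers so far. Let $\mathcal D$ be generated by $-C$ and the direct dual answers. Their elements have the forms (6) with $\omega\ge0$, and $\mathcal P\subseteq\mathcal D^\circ$. Given the next cone $L$, define
$$G=(L-\mathcal P)\cap\mathcal D^\circ,\qquad H=(L^*-\mathcal D)\cap\mathcal P^\circ .$$
Polyhedral duality gives
$$G^*=(L^*\cap\mathcal P^\circ)-\mathcal D\supseteq H,\qquad H^*=(L\cap\mathcal D^\circ)-\mathcal P\supseteq G.\tag{7}$$

If $L$ contains a convex combination of direct primal answers, or $L^*$ one of direct dual answers, give it as a direct answer. Otherwise some $d^0\in L^*$ is negative on all direct primal answers.

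Test $\operatorname{dist}(\bar D,G^*)$. If it is small, (7) supplies $d\in L^*\cap\mathcal P^\circ$ belonging to the open set $D_s+\mathcal D$. Adding a small positive multiple of $d^0$ gives a direct dual answer. If it is large, test $\operatorname{dist}(\bar P,H^*)$ and act symmetrically.

If both distances are large, separation gives unit vectors
$$v\in G,\quad v'\in H,\qquad\langle v,\bar d\rangle\le-\sigma,\quad\langle v',\bar p\rangle\le-\sigma\qquad(\bar d\in\bar D,\ \bar p\in\bar P),\tag{8}$$
and we go to Step 4. (If the child gave no dual answer, regard the first distance as large, take $v=0$, and omit all terms involving $D_s$. The same convention applies to primal answers.)

**Step 4. The inner question.** Test $\operatorname{dist}(-Y,G)$.

* If it is small, call $K$ *open*, and choose $g\in G$ and $y_1\in Y$ with $\|g+y_1\|<s$.
* If it is large, call $K$ *blocked*, and choose a unit vector $e\in G^*$ with $\langle e,y\rangle\ge\sigma$ for all $y\in Y$.

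Treat $K'$ likewise using $\operatorname{dist}(-C,H)$, obtaining $g'\in H$ or $e'\in H^*$. Put $a'=a+1$ if $K$ is blocked, and $a'=a$ otherwise. Define $b'$ from $b$ and $K'$ in the same way.

If $a'=k$, take $d^1=0$ and go to Step 5. Failing that, if $b'=k$, take $p^1=0$ and go to Step 5. In the remaining case put
$$L'=G+\operatorname{cone}Y .$$
Elements of $L'$ belong to $H^*$ and are nonnegative on $C$. The cone $L'^*$ consists of the elements of $G^*$ that are nonnegative on $Y$, and it contains $H+\operatorname{cone}C$.

Let $z\in\operatorname{lin}L$ be a unit vector vanishing on $K'$. If $K$ is open, then $\langle z,d_0\rangle\le2$ and $\langle g,d_0\rangle\le-\gamma/4$ for $d_0\in D_s$. Hence $z+(8/\gamma)g\in G$, and
$$z+(8/\gamma)(g+y_1)\in L'.$$
If $K$ is blocked, require also that $z$ vanish on $V$. Then $\langle z,d_0\rangle\le s$ and $\langle v,d_0\rangle\le-\sigma/2$ on $D_s$, so
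$$z+(2s/\sigma)v\in G\subseteq L'.$$
In both cases $z$ is within $O(\tau^3)$ of $L'$. The symmetric argument applies to $\operatorname{lin}L^*$ and $L'^*$.

By (B), there is a cone in $\mathcal L_{N'}$ within $\eta_1/(10m)$ of $L'$ whose rank is at most
$$\operatorname{rank}L+|K|+|K'|+(a'-a+b'-b)\nu .$$
With labels $a',b'$, this cone satisfies (5) for the inner game. Present it to the inner strategy. Choose $p^1\in L'$ or $d^1\in L'^*$, as appropriate, of norm at most $1$ and within $\eta_1/(10m)$ of the inner answer.

**Step 5. Lifted answers.** We describe the lift of $p^1$. That of $d^1$ is symmetric. Let $\Lambda=s^{-3/4}$, using the current value of $s$. Take the vectors
$$p^1,\qquad\tau v,\qquad\tau e'\ \text{ if $K'$ is blocked},\qquad\Lambda g\ \text{ if $K$ is open}.$$
Each belongs to $H^*$. By (7), each can be moved into $L\cap\mathcal D^\circ$ by adding an element of $\mathcal P$. The answer $p$ is the sum of the resulting vectors. Omitting absent terms, we have
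$$p=x+\omega p_0-\lambda y,\qquad x=p^1+\tau v+\tau e'+\Lambda(g+y_1),$$
with $\omega,\lambda\ge0$, $p_0\in P_s$ and $y\in Y$. The construction gives:

* $\|x-p^1\|\le3\tau$, and so $\|x\|\le2$;
* $\langle x,c\rangle\ge0$ for $c\in C$, and $\langle x,c\rangle\ge\tau\sigma$ if $K'$ is blocked;
* $\lambda\ge\Lambda\ge\sigma^{-3}$ if $K$ is open.

Since $p\in H^*$ and $\langle v',y\rangle\ge0$, (8) yields $0\le\langle v',p\rangle\le2-\omega\sigma/2$. Thus $\omega\le4/\sigma$. Because $V$ and $V'$ are disjoint, we also have $|\langle p_0,d_0\rangle|\le3s$ on $P_s\times D_s$. We claim that
$$\langle x-\lambda y,d_0\rangle\le-\tau\sigma/4\quad\text{and}\quad\langle p,d_0\rangle<0\qquad(d_0\in D_s).\tag{9}$$

If $\lambda>12/\gamma$, the first inner product is at most $4-\lambda\gamma/2<-2$. Otherwise $\|x-\lambda y\|=O(1)$. Choose a convex combination $d$ of the child's dual answers within $2s$ of $d_0$. Every summand of $p$ is nonpositive on $d$, and the summand arising from $\tau v$ contributes at most $-\tau\sigma/2$. Therefore
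$$\langle x-\lambda y,d_0\rangle\le-\tau\sigma/2+O(s/\sigma).$$
Since $s/\sigma\le\tau^2\sigma$, the first inequality in (9) follows. Adding $\omega\langle p_0,d_0\rangle=O(s/\sigma)$ gives the second.

It remains to attach $J$ to $p$. If $b'=k$, let $J$ consist of the first child alone. If the inner answer has an empty set, let $J=\varnothing$. Otherwise use the inner set, adding the first child when $K'$ is blocked. For a dual answer, use $a'$ and $K$ in place of $b'$ and $K'$. Assertion 1 follows.

After the last turn, finish the inner game, if necessary, with the cone $E^m$ and zero labels.

**Step 6. Assertion 2.** By (6), (9) and $\langle p,c\rangle\ge0$ on $C$, a lifted primal answer is negative on every direct dual answer, earlier or later. The symmetric statement also holds.

Now consider lifted answers $p=x+\omega p_0-\lambda y$ and $d=x'+\omega'd_0-\lambda'c$. From (9) and its counterpart,
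$$\langle p,d\rangle\le\langle x,x'\rangle-\lambda\langle y,x'\rangle-\lambda'\langle x,c\rangle+48\tau^2.\tag{10}$$
Both subtracted terms are nonnegative. Suppose $a(d)\le a(p)$ and $b(p)\le b(d)$.

If $a'(d)>a'(p)$, then $K$ was blocked for $d$ and open for $p$. Hence $\lambda\langle y,x'\rangle\ge\tau/\sigma^2\ge1/\tau$, and (10) is negative. The case $b'(p)>b'(d)$ is symmetric.

Otherwise $a'(d)\le a'(p)<k$, so $d$ came from an inner answer. Then $b'(p)\le b'(d)<k$, so $p$ did too. These inner answers have inner product at most $-\eta_1$, and they lie within $\eta_1/(5m)$ of $x$ and $x'$. Again (10) is negative.

**Step 7. Assertion 3.** We treat dual answers. Given $I$, take the inner weights for the remaining children in $I$, and set them to zero on $K'$. Call the result $\tilde y$. Let $z$ be an $\eta$-transversal of the targets formed from all $i$ children.

The vector $\tilde y\circ z$ is orthogonal to $C$. Its restriction to $V$ is an $\eta\eta_1$-transversal for the first child, so it is positive on $D_s$. It is therefore positive on all direct dual answers.

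The inner targets avoid $K'$, so the inner margin $\eta_1$ still holds for $\tilde y\circ z$. Hence this vector is also positive on every lift of an inner dual answer whose set is empty or meets $I$. This covers all required answers when the first child is not in $I$.

If the first child is in $I$, then $z\circ\mathbf 1_K\in Y$. Every dual answer is nonnegative on $Y$, and a lifted one for which $K$ was blocked is at least $\tau\sigma$ there. Adding a sufficiently large multiple of $\mathbf 1_K$ to $\tilde y$ covers the remaining required answers.

Finally, the transversals form a compact set, so the zero weights can be made slightly positive. This proves $(\mathrm H_i)$ and Lemma 1. ∎

### Proof of Lemma 2

Put $\xi_j=m^{-\alpha_j}\log^2m$. The referee makes the following independent random choices in advance and uses them as needed.

* Each block of level $j<h$ is selected with probability $\rho_j\log^2m$.
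* For each block of level $j\le h$, each coordinate receives at most one letter. The letters $\mathsf K,\mathsf K'$ have probability $\xi_j$ each. If $j<h$, the letters $\mathsf V,\mathsf V'$ have probability $\rho_j$ each.

When a block ends, let $X$ be the union of the keys $K$ of its selected proper descendants, and define $X'$ similarly. Let $K$ consist of $X$ and the unreserved coordinates outside $X'$ with letter $\mathsf K$. Let $V$ consist of $K$ and the coordinates outside $K'$ with letter $\mathsf V$. Define $K'$ and $V'$ symmetrically. At level $h$ only $K,K'$ are formed.

The sets $X,X'$ are contained in the unprimed and primed keys of the children, respectively. Thus, as long as earlier moves were legal, the new keys are disjoint and unreserved, and the pools are disjoint.

We show that each remaining requirement fails with probability $\exp(-\Omega(\log^2m))$. There are only polynomially many requirements, so this suffices. Play is stopped at the first failure.

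*Sizes.* By (1) and the Chernoff bound, we may assume that each letter count in a block, and each parent's number of selected children, is at most twice its expectation. The sum of the probabilities $\xi$ over the selected proper descendants of a level-$j$ block is then at most
$$\sum_{i<j}2\rho_i(\log^2m)\,r_i\cdots r_{j-1}\,\xi_i=o(\xi_j),\tag{11}$$
by (2). Every coordinate of $X\cup X'$ has a key letter in some selected descendant. So each key has size at most $3\xi_jm$. Since $\xi_j=o(\rho_j)$, each pool has size at most $\nu_j$. The number of reserved coordinates is at most $\sum_{j<h}6r_j\xi_jm=o(m)$, by (1).

*Selections.* A set of $k_j$ children is declared before anything depending on their selection is announced. It is missed with probability
$$(1-\rho_j\log^2m)^{k_j}=\exp(-\Omega(\log^2m)).$$

*Targets.* The one-element targets arising from selected keys lie in $X$, and hence in $K$. Any other target of a level-$j$ block $B_j$ has the form $A\cap V_0\cap\dots\cap V_{j-1}$. Here $A$ is a mark of a level-$0$ block $B_0$, the blocks $B_1,\dots,B_j$ are its ancestors, and $V_t$ is the pool of $B_t$.

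Condition on all selections, assumed to satisfy (11), and on the letters of blocks that end before $B_0$. This fixes $A$. Call $l\in A$ *good* if it has letter $\mathsf V$ in $B_0,\dots,B_{j-1}$, has letter $\mathsf K$ in $B_j$, and has letter $\mathsf K'$ in no other selected block ending after $B_0$. These events are independent for different $l$. By (11) at level $h$, each has probability at least
$$\tfrac12\rho_0\cdots\rho_{j-1}\xi_j=\frac{\log^2m}{2m}.$$
Since $|A|\ge w$, a good coordinate exists except with probability $\exp(-\Omega(\log^2m))$.

A good coordinate $l$ lies in none of the sets $X'$ of $B_0,\dots,B_j$. Otherwise it would belong to the key $K'$ of a selected descendant in which it has letter $\mathsf K'$. That descendant must have ended before $B_0$. Its key is then contained in the key of an earlier sibling of some $B_t$, and so was reserved when $A$ was declared. This is impossible.

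Also, $l$ is unreserved when $B_j$ ends, since everything reserved at that moment was reserved during $B_0$. Hence $l$ belongs to the target and to the key $K$ of $B_j$. The argument for $\mathcal A'$ is symmetric. ∎

## 4. The example

Put $T=T_h$. Given a procedure, we construct $f$ so that none of its first $T$ subproblems has solution $x^*$. The binding constraints will be those in the support of the vector $c$ of Theorem 2.

### 4.1. A homogenizing coordinate

Add a coordinate numbered $0$, and count its unit vector $e_0$ as a dual answer already given. Theorem 2 remains true in $E^{1+m}$, with $c_0=0$. To see this, answer a cone $L$ by the first applicable rule.

1. If some $d\in L^*$ has $d_0>0$ and is negative on all earlier primal answers, give it.
2. Otherwise, by separation, $L$ contains a convex combination of $-e_0$ and the earlier primal answers. If the latter have positive total weight, give this combination.
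3. Otherwise $-e_0\in L$. Present the projection of $L$ on $E^m$, whose rank is no larger, to the strategy of Theorem 2. Turn a dual answer $d$ into $(0,d)$. Turn a primal answer $p$ into $(-\Lambda,p)\in L$, with $\Lambda$ so large that this vector is negative on all earlier dual answers with $d_0>0$.

At the end, finish the game in $E^m$ if necessary. The vectors $(0,c)$ and $(1,\delta y)$ satisfy (3) for small $\delta>0$. By (A), we may assume that the answers, $y$ and $c$ have norm at most $1$, and that (3) holds with a margin $\eta\in(0,1]$ known in advance.

For a subproblem $(\mathrm P_Q)$, present the closure of $\{-t(1,x):x\in Q,\ t\ge0\}$. This cone has rank at most $\kappa$, and its number of generators is bounded in terms of $m$.

A primal answer has the form $-t(1,q)$, with $\eta\le t\le1$ and $q\in Q$. A dual answer gives an affine function $\ell(x)=-\langle d,(1,x)\rangle$ that is nonnegative on $Q$. Dropping the zeroth coordinate of $c$, we have for all these points and functions
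$$\|q\|\le1/\eta,\qquad\ell(q)\le-\eta,\qquad\langle c,q\rangle\le-\eta.\tag{12}$$

Put $R=2/\eta$. Since $y_0\ge\eta$, a small perturbation of $(y_1,\dots,y_m)/y_0$ gives a point $\bar x\ge0$ that vanishes exactly on the support of $c$ and satisfies
$$\|\bar x\|\le R,\qquad\ell(\bar x)\le-3\eta/4\quad\text{for every }\ell.\tag{13}$$

### 4.2. The objective function

Choose a smooth even convex function $\chi$ with $\chi(u)=|u|/2$ for $|u|\ge1$. Define
$$a\vee b=(a+b)/2+\chi(a-b).$$
This operation is smooth, convex and nondecreasing in each argument. It lies between $\max(a,b)$ and $\max(a,b)+1/2$, and equals $\max(a,b)$ when $|a-b|\ge1$.

Let $\Theta$ be sufficiently large in terms of $T$ and $\eta$. Choose a smooth convex $\Psi_0\ge0$ that vanishes for $\|x\|\le R$ and is at least $\Theta^{2T+2}\|x\|$ for $\|x\|\ge2R$. At turn $t$, put $\Psi_t=\Psi_{t-1}\vee\psi_t$, where the piece $\psi_t$ is defined below. Reply to the procedure as though the objective were
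$$f_t(x)=-\|x\|^2-\Psi_t(x).$$
Call the solution $x_t$ *primal* or *dual* according to the answer in the game.

* For a primal answer $q$, let $W_t$ be the convex hull of $q$ and the earlier primal solutions. By mollification, choose a smooth convex $\psi_t$ differing by at most $1$ from $\Theta^t\operatorname{dist}(x,W_t)-3$.
* For a dual answer $\ell$, take $\psi_t=\Theta^{2T+2-t}(\ell+\eta/2)$.

After the last turn add one more piece,
$$\psi_{T+1}(x)=\Theta^{T+1}\big(\langle c,x\rangle+\eta/2\big)-2\langle\bar x,x\rangle,$$
and put $f=f_{T+1}$. This function is infinitely differentiable and strongly concave.

*Primal solutions stay near the points $q$.* We show inductively that $\operatorname{dist}(x_t,W_t)\le\eta/(4T)$ at each primal turn. The earlier primal solutions then have norm at most $R$. At the new point $q$, all dual pieces and $\psi_t$ are negative, so $\Psi_t(q)\le2R\Theta^{t-1}+T$. Comparing $x_t$ with $q$ gives
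$$\Theta^t\operatorname{dist}(x_t,W_t)-4\le R^2+2R\Theta^{t-1}+T,$$
which proves the claim for large $\Theta$. By (12), every primal solution therefore satisfies
$$\|x_t\|\le R,\qquad\langle c,x_t\rangle\le-3\eta/4,\qquad\ell(x_t)\le-3\eta/4\quad\text{for every }\ell.\tag{14}$$

*All replies are correct for $f$.* It suffices to show that, at $x_t$, every later piece is at most $\Psi_t(x_t)-2$. Then $f=f_t$ near $x_t$, and by concavity $x_t$ still solves its subproblem.

At a primal solution, every later piece is at most $-2$, by (14) and the definition of the sets $W$. Since $\Psi_t\ge0$, this case is settled.

At a dual solution with $\|x_t\|\le2R$, we have $\Psi_t(x_t)\ge\Theta^{2T+2-t}\eta/2$, while later pieces are at most $O(\Theta^{2T+1-t})$. At a dual solution with $\|x_t\|>2R$, we have $\Psi_t(x_t)\ge\Theta^{2T+2}\|x_t\|$, while later pieces are at most $O(\Theta^{2T+1}\|x_t\|)$. The constants here depend only on $\eta$, so both cases hold for large $\Theta$.

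*The solution of (P) is $\bar x$.* By (13), $\Psi_T(\bar x)\le2R\Theta^T+T$. On the other hand, $\psi_{T+1}(\bar x)\ge\Theta^{T+1}\eta/2-2R^2$. Thus $\Psi_{T+1}=\psi_{T+1}$ near $\bar x$, and
$$\nabla f(\bar x)=-\Theta^{T+1}c .$$
The Kuhn–Tucker conditions give $x^*=\bar x$. The binding constraints are those in the support of $c$, and their multipliers are positive.

No primal solution is feasible for (P), by (14). No dual solution equals $\bar x$, by (13). The first $T$ subproblems therefore all miss $x^*$.

## 5. Application to Theorem 1

It remains to choose exponents satisfying (1) and (2). The number $T_h$ is of order $m^{1+\beta_0+\dots+\beta_{h-1}}$.

For part (a), let $u=(3-\sqrt5)/2$, so that $(1-u)(2-u)=1$. Take $\alpha_j=u^j$ and $\beta_j=u^j-\delta$, where $0<\delta<u^h$. Condition (1) holds. The left side of (2) is less than
$$(2-u)(u^i-u^j)+u^{i+1}-2u^i=-(2-u)u^j<-u^j .$$
By taking $h$ large and then $\delta$ small, we bring $1+\sum\beta_j$ arbitrarily close to $3-u=(3+\sqrt5)/2$.

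For part (b), take $h=1$. Choose $0<\mu'<\mu$ with $\theta<1+2\mu'$, and put $\alpha_1=1-\mu'$. Every $\beta_0\in(\mu',2\mu')$ satisfies (1) and (2), and we may take $1+\beta_0>\theta$. For large $m$, the number of binding constraints is at most $3m^{\mu'}\log^2m\le m^\mu$. ∎

Part (b) bears on Geoffrion's use of prior information. He measures an initial guess by its distance $d^0$ from an optimal trial set. In our example, the distance from the empty guess is the number of binding constraints. Hence no deterministic procedure of the present kind can guarantee $O\big(m(1+d^0)^{2-\delta}\big)$ subproblems for any fixed $\delta>0$.

## 6. Discussion

### 6.1. The assumptions

Theorem 1 concerns exact solution by deterministic procedures. The functions constructed use widely separated scales, and we claim no bound for well-conditioned functions, for approximate solutions, or for randomized procedures.

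The subproblems must retain the objective $f$, so penalty and Lagrangian modifications are not covered. It is also essential that $f$ need not be quadratic. For a quadratic, the first reply determines the whole function.

### 6.2. Earlier work

Gärtner and Schurr [3] showed that programs of the form (P) induce unique sink orientations. Schurr and Szabó [7] proved that finding the sink of an abstract orientation takes $\Omega(m^2/\log m)$ deterministic queries. From their argument we take the idea of leaving many coordinates in doubt in each answer, and then spending a few coordinates to start afresh.

Batziou, Fearnley, Hollender and Savani [2] raised that bound to $\Omega(m^3/\log m)$. Baligács, Disser and Mosis [1] obtained $m^{\Omega(\log m)}$, even for randomized algorithms and acyclic orientations. Their construction also nests hard instances and uses spare sets of coordinates. These two bounds are larger than ours, but they allow only Geoffrion's $2^m$ trial sets as queries and only signs as replies. Their orientations are not shown to come from concave programs.

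Building the objective during the run as a maximum of pieces is the resisting-oracle method of Nemirovski and Yudin [6]. Local smoothing of such constructions is used by Guzmán and Nemirovski [5].

### 6.3. The remaining gap

Combining [3] with the algorithm of Szabó and Welzl [8] gives an upper bound of $O(1.61^m)$ subproblems. We do not know whether polynomially many subproblems suffice when arbitrary equations are admitted. The exponent $(3+\sqrt5)/2$ comes from conditions (1) and (2), and we do not claim that it is optimal.

## REFERENCES

[1] J. Baligács, Y. Disser and N. Mosis, *Finding the sink of an acyclic unique sink orientation takes superpolynomial time*, arXiv:2612.37748, 2026.

[2] E. Batziou, J. Fearnley, A. Hollender and R. Savani, *Finding the sink takes more time: An almost cubic lower bound for finding the sink of a USO*, arXiv:2612.31706, 2026.

[3] B. Gärtner and I. Schurr, *Linear programming and unique sink orientations*, Proc. 17th ACM-SIAM Symposium on Discrete Algorithms, 2006, pp. 749–757.

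[4] A. M. Geoffrion, *Reducing concave programs with some linear constraints*, SIAM J. Appl. Math., 15 (1967), pp. 653–664.

[5] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015), pp. 1–14.

[6] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[7] I. Schurr and T. Szabó, *Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes*, Discrete Comput. Geom., 31 (2004), pp. 627–642.

[8] T. Szabó and E. Welzl, *Unique sink orientations of cubes*, Proc. 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp. 547–555.

[9] H. Theil and C. van de Panne, *Quadratic programming as an extension of classical quadratic maximization*, Management Sci., 7 (1960), pp. 1–20.

[10] D. W. Walkup and R. J.-B. Wets, *Continuity of some convex-cone-valued mappings*, Proc. Amer. Math. Soc., 18 (1967), pp. 229–235.
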